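# The Dimension of Continuous and Additive Predictions for Online Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions can remove the logarithmic loss in online makespan minimization with restricted assignments. Lattanzi, Lavastida, Moseley and Vassilvitskii showed that one real weight for each of the $m$ machines yields a constant-competitive fractional schedule. We ask whether a shorter or simpler quantity could replace the weights. In our model the quantity is a fixed function of the instance, it is supplied without error, and the optimal makespan is known.

If the prediction consists of $d$ real numbers that depend continuously on the job sizes, then the best fractional competitive ratio is $(1+o(1))\ln(m/d)$ as $m/d\to\infty$. A constant ratio therefore requires dimension linear in $m$, even at infinite precision.

We then consider additive predictions, in which each coordinate is a size-weighted sum of an arbitrary feature of the jobs' neighborhoods. With $\exp(m^\alpha)$ coordinates, for fixed $0\le\alpha<1/2$, the best fractional ratio is $(1-2\alpha+o(1))\ln m$. Polynomially many such statistics do not even improve the leading constant attainable with no prediction.

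## 1 Introduction

The design of an algorithm with predictions begins with the choice of what to predict. The chosen quantity should be informative, stable under small changes to the input, and short. Positive results exhibit one quantity with these properties. To know that it cannot be improved, one needs a lower bound that applies to every alternative.

We prove such bounds for makespan minimization under restricted assignment. Jobs arrive online, and each must be placed on a specified subset of the $m$ machines. Without predictions the competitive ratio is $\Theta(\log m)$, even if jobs may be split [2]. Lattanzi et al. [10] predict a weight for each machine and split every job in proportion to the weights. Accurate weights give a constant fractional ratio. They also observe that some simpler candidates, including the degrees of the machines, lose their value once the instance is padded with dummy jobs.

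This leaves two ways to improve on the weights. One is to predict far fewer numbers, such as a low-dimensional embedding of the day's workload. The other is to predict totals: the work eligible for each machine, for each pair of machines, and so on. Totals are attractive because they can be kept in counters, merged across sites, and estimated by averaging over past days. The failure of degrees does not tell us whether a richer list of totals would succeed.

Counting bits settles neither question, since one real number can hold arbitrarily many bits. We instead use the structure of the prediction. Call it *continuous* if it varies continuously with the job sizes. Call it *additive* if it has the form $\sum_j p_j\,\phi(N(j))$, where $p_j$ is the size of job $j$, $N(j)$ is its set of machines, and $\phi$ is any vector-valued function.

Let $\rho_{\rm cont}(m,d)$ and $\rho_{\rm add}(m,d)$ be the best fractional ratios attainable with $d$-dimensional predictions of each kind. The prediction rule is fixed before the instance is chosen, and the algorithm knows the optimal makespan. Below, $c$ and $\Lambda_0$ are absolute constants.

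**Theorem 1.1.** (Theorems 3.3 and 5.1 restated) *Let $1\le d\le m$ and $\Lambda=m/d$. Then $\rho_{\rm cont}(m,d)\le\ln\Lambda+5$. If $\Lambda\ge\Lambda_0$, then*
$$\rho_{\rm cont}(m,d)\ge\Big(1-\frac{c}{\ln\ln\Lambda}\Big)\ln\Lambda .$$

The lower bound assumes no Lipschitz constant and does not limit how the algorithm decodes the prediction. For example, it applies to any neural network with continuous activations whose output depends on the instance only through a layer of width $d$.

Additive predictions are exponentially weaker. Roughly, $d$ of them are worth as much as $\ln^2 d$ continuous ones.

**Theorem 1.2.** (Theorems 3.4 and 6.1 restated) *If $\Lambda=m/\ln^2(dm)\ge\Lambda_0$, then*
$$\Big(1-\frac{c}{\ln\ln\Lambda}\Big)\ln\Lambda\le\rho_{\rm add}(m,d)\le\ln\Lambda+4\ln\ln m+O(1).$$
*The lower bound uses instances with at most $m(d+m+2)$ jobs. A constant ratio is attainable with $d=\exp(O(\sqrt m\ln^2m))$.*

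For instance, suppose we are told, for every set of at most $m^{0.49}$ machines, exactly how much work is eligible for all of them. The ratio is still $\Omega(\log m)$.

Both lower bounds allow randomized algorithms with unlimited computation, and both extend to integral schedules. Together with the upper bounds they give the following tradeoffs.

**Corollary 1.3.** *For fixed $0\le\beta<1$ and $0\le\alpha<1/2$,*
$$\rho_{\rm cont}(m,\lfloor m^\beta\rfloor)=(1-\beta+o(1))\ln m,\qquad \rho_{\rm add}(m,\lfloor e^{m^\alpha}\rfloor)=(1-2\alpha+o(1))\ln m .$$
*A constant ratio requires $\Omega(m)$ continuous coordinates, or $\exp(\Omega(\sqrt m))$ additive coordinates.*

### 1.1 Related Work

The weights of [10] build on the proportional allocation of Agrawal, Zadimoghaddam and Mirrokni [1]. Li and Xian [12] found optimal online rounding algorithms and handled unrelated machines with two parameters per machine. Cohen and Panigrahi [6] reduced this to one parameter and proved that the logarithmic dependence on prediction error is tight. Lavastida et al. [11] studied how to learn the weights from samples. All of these schemes have dimension $\Theta(m)$. We know of no earlier lower bound for this problem that covers all continuous, or all additive, predictions of a given dimension.

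Existing impossibility results restrict the information in other ways. Advice complexity [3] limits the number of bits, and Mikkelsen [15] proves advice lower bounds by combining many copies of a hard instance. We also use many copies. Eliáš et al. [8] give a load balancing lower bound in terms of the size of a finite hypothesis class. Other results exclude one particular prediction, as Coester, Tudose and Turoczy [5] do for optimal duals in set cover.

Measuring information by dimension has a long history. It appears in the work of Mount and Reiter on economic mechanisms [16], in the nonlinear widths of DeVore, Howard and Micchelli [7], and in the study of sum-pooling networks by Wagstaff et al. [20]. Borsuk–Ulam arguments bound dimension in [7] and, for learning problems, in [4]. We use Gromov's extension of that theorem to binary trees [9, 14].

The square root in Theorem 1.2 comes from polynomial approximation of the OR function. Our upper bound adapts the approximate inclusion–exclusion of Linial and Nisan [13]. Our lower bound uses Špalek's dual polynomial [19] and the spectral calculation behind Sherstov's pattern matrix method [18]; see also Razborov [17]. Our contribution is to turn these tools into families of feasible online instances that share exactly one prediction and preserve the optimal constant.

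## 2 Preliminaries

### 2.1 Problem Definition and Notation

There are $m\ge3$ machines. An instance is a finite sequence of jobs, where job $j$ has a real size $p_j\ge0$ and a nonempty *neighborhood* $N(j)\subseteq[m]$. When $j$ arrives, the algorithm irrevocably chooses fractions $x_{ij}\ge0$, supported on $N(j)$ and summing to one. The load of machine $i$ is $\sum_jp_jx_{ij}$, and the makespan is the largest load. Positive weights $w$ define the *proportional assignment*
$$x_{ij}=\frac{w_i}{\sum_{i'\in N(j)}w_{i'}},\qquad i\in N(j).$$

**Technical Assumptions.** As in [10], the algorithm knows the target makespan, which we scale to one. An instance is *feasible* if it has a fractional assignment of makespan at most one. The *ratio* of an algorithm is the supremum of its expected makespan over feasible instances. Our hard instances leave a machine unused, so adding a unit job there makes the optimum exactly one without affecting the proofs.

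### 2.2 Continuous and Additive Predictions

A *predictor of dimension $d$* is a map $\Phi$ from feasible instances to $\mathbb R^d$. The algorithm knows $\Phi$ and receives $\Phi(I)$ exactly before the first job of $I$ arrives.

- $\Phi$ is **continuous** if, for every fixed sequence of neighborhoods, it is a continuous function of the sizes.
- $\Phi$ is **additive** if $\Phi(I)=\sum_jp_j\phi(N(j))$ for some $\phi:2^{[m]}\to\mathbb R^d$.

The quantities $\rho_{\rm cont}(m,d)$ and $\rho_{\rm add}(m,d)$ are the infima of the ratio over such predictors and all online algorithms. Some restriction on $\Phi$ is necessary, since the digits of a single discontinuous coordinate could list all the weights to any desired accuracy.

## 3 Online Algorithms via Short Predictions

Both algorithms handle part of the work greedily and use weights for the rest.

The greedy rule is *water-filling*. Given current loads $L_i$, it raises each machine of $N(j)$ to $\max\{L_i,\theta_j\}$, where
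$$\theta_j=\min_{\emptyset\ne S\subseteq N(j)}\frac{p_j+\sum_{i\in S}L_i}{|S|}.$$
This places exactly $p_j$ units of work, and all loads are continuous in the sizes. The next lemma is a form of the classical analysis [2].

**Lemma 3.1.** *On a feasible instance, for every $h\ge1$, water-filling leaves at most $me^{1-h}$ machines with load at least $h$.*

*Proof.* Let $L_i$ be the final loads, $Z_h=\{i:L_i\ge h\}$, and $W(h)=\sum_i(L_i-h)^+$. A job that places work above level $h$ has its whole neighborhood in $Z_h$. By feasibility these jobs have total size at most $|Z_h|$. Hence $W(h)\le|Z_h|=-W'(h)$ for all but finitely many $h>0$. Since $W$ is continuous and $W(0)\le m$, we get $W(h)\le me^{-h}$. Finally, $|Z_h|\le W(h-1)$. □

Good weights are known to exist [1, 10]. We need a choice that is continuous and sparse.

**Lemma 3.2.** *Each feasible instance has a vector $z\in\mathbb R_{\ge0}^m$, depending continuously on the sizes, such that the weights $e^{-z_i}$ give makespan at most $3$. Moreover, $z_i=0$ unless $i$ lies in the neighborhood of a job of positive size.*

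*Proof.* Minimize the strictly convex function
$$\Psi(z)=\sum_jp_j\ln\sum_{i\in N(j)}e^{-z_i}+2\sum_iz_i+\frac1{2m^2}\sum_iz_i^2$$
over $z\ge0$. Let $x$ be an assignment of makespan at most one. The logarithm for job $j$ is at least $-\sum_ix_{ij}z_i$, so $\Psi(z)\ge\sum_iz_i$. Also $\Psi(0)\le m\ln m\le m^2$. Thus there is a unique minimizer, and it lies in the fixed compact set $\{z\ge0:\sum_i z_i\le m^2\}$. Uniqueness and compactness imply that it is continuous in the sizes.

Let $L_i$ be the load under the weights $e^{-z_i}$. At the minimizer, $\partial_i\Psi=2+z_i/m^2-L_i$ is nonnegative, and it is zero if $z_i>0$. Hence $L_i\le3$, and $z_i>0$ implies $L_i>0$. □

### 3.1 Continuous Predictions

**Theorem 3.3.** *For $1\le d\le m$, we have $\rho_{\rm cont}(m,d)\le\ln(m/d)+5$.*

*Proof.* Set $h=1+\ln(2m/d)$ and $s=\lfloor d/2\rfloor$. Let $p'_j\le p_j$ be the amount of job $j$ that water-filling places above level $h$. This amount is continuous in the sizes. Apply Lemma 3.2 to the feasible instance with sizes $p'_j$. The resulting vector $z$ is supported on $Z_h$, which has at most $s$ elements by Lemma 3.1.

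Predict the $2s$ numbers $\sum_iz_i\,i^k$ for $0\le k<2s$. Any $2s$ columns of this Vandermonde system are independent, so the prediction determines $z$ among vectors with at most $s$ nonzero entries.

The algorithm simulates water-filling and follows it below level $h$. It splits the remaining amount $p'_j$ of each job according to the weights $e^{-z_i}$. Its makespan is at most $h+3$. □

### 3.2 Additive Predictions

**Theorem 3.4.** *For each integer $1\le\ell\le m$, an additive predictor of dimension $\exp(O(\sqrt\ell\ln^2m))$ achieves ratio at most $6+\ln(m/\ell)$. Consequently, if $\Lambda=m/\ln^2(dm)\ge1$, then $\rho_{\rm add}(m,d)\le\ln\Lambda+4\ln\ln m+O(1)$.*

*Proof.* Call a job *narrow* if $|N(j)|\le\ell$. Run water-filling on the other jobs alone. If it reaches makespan $h\ge1$, then some job has all its machines at level $h$. Lemma 3.1 gives $h\le1+\ln(m/\ell)$.

Let $r=\lceil\sqrt\ell\log_2(2m)\rceil$. For every set $S$ of at most $r+1$ machines, predict the total size of narrow jobs with $S\subseteq N(j)$. This takes at most $(m+1)^{r+1}$ coordinates. With $T_r$ the Chebyshev polynomial, put
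$$P(t)=\frac{T_r(1+(1-t)/\ell)}{T_r(1+1/\ell)}.$$
The denominator is at least $\frac12(1+1/\sqrt\ell)^r\ge m$. Therefore $P(0)=1$ and $|P(t)|\le1/m$ for $1\le t\le\ell$.

Fix weights $w$, and give the machines independent exponential clocks with rates $w_i$. Let $E_i$ be the set of machines whose clocks ring before that of $i$. The proportional share of $i$ in a narrow job with neighborhood $N$ is $\mathbf 1[i\in N]\Pr[N\cap E_i=\emptyset]$. This is within $1/m$ of
$$\mathbf 1[i\in N]\;\mathbb E\,P(|N\cap E_i|),$$
which is a polynomial of degree at most $r+1$ in the indicator vector of $N$. The total size of all jobs is at most $m$. So, for every $w$, the prediction determines each machine's load from narrow jobs to within one.

The algorithm chooses weights whose estimated loads are at most $4$. These exist by Lemma 3.2, and their true loads are at most $5$. This proves the first claim.

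For the second, take $\ell=\min\{m,\lfloor(\ln d/(C\ln^2m))^2\rfloor\}$ for a sufficiently large constant $C$. If this is zero, then $\ln(dm)=O(\ln^2m)$, and the bound $1+\ln m$ for water-filling suffices. □

## 4 Lower Bound Overview

The classical adversary [2] releases work on a set of machines, retires some of them, and continues on the rest. The optimum uses the machines about to retire, while the online algorithm leaves load on the survivors. To defeat a predictor, we arrange that every sequence of retirements produces the same prediction.

**Continuous predictions.** One continuous coordinate can separate any finite list of size vectors, so we need a connected family of instances. We run many copies of the adversary and let a point on a $d$-dimensional sphere make one binary decision for all copies. At most $d$ copies are left undecided by each point, and we fade out their later jobs. A topological theorem then chooses the points so that no decision affects the prediction.

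**Additive predictions.** For every batch of jobs the adversary might release, we construct a decoy with the same feature sum. Apart from a tiny correction, each decoy job has access to a spare machine. We release the real batches along the adversary's path and decoys everywhere else. The spare machines are chosen at random after the features are fixed, which makes the correction small.

### 4.1 The Retirement Game

Both proofs use the following version of the adversary. Take a complete $q$-ary tree of depth $D$, with $g$ machines at each leaf. A *state* is a pair $\sigma=(v,A)$, where $A$ is a set of at least two children of the node $v$. Its *territory* $U_\sigma$ is the set of machines below $A$, and its *volume* is $V_\sigma=|U_\sigma|/|A|$.

A *play* starts at the root with all its children. At state $(v,A)$, one child in $A$ is retired. If at least two remain, they form the next state. If only $v'$ remains, the play moves to $v'$ with all its children, or ends if $v'$ is a leaf.

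Every play has $R=D(q-1)$ states $\sigma_1,\dots,\sigma_R$. Each state can occur at only one position $t$, and the number $a_t=|A|$ depends only on $t$. The sets of machines retired at different steps are disjoint, and the $t$-th set has $V_{\sigma_t}$ elements.

**Lemma 4.1.** *Fix a deterministic algorithm and a value of its prediction. Suppose a random instance is released in $R$ rounds, jointly with a random play. Let $0\le\xi\le1/(2R)$, and assume the following for each $t$.*

1. *In round $t$, the jobs with neighborhoods inside $U_{\sigma_t}$ have total size at least $\lambda_tV_{\sigma_t}$, where $\lambda_t\ge0$ may be random.*
2. *Given $\sigma_1,\dots,\sigma_t$ and the first $t$ rounds, each available child is retired next with probability at most $1/a_t+\xi$.*

*Then the expected makespan is at least $(1-2R\xi)\sum_t\mathbb E[\lambda_t]/a_t$.*

*Proof.* Let $M_t$ be the average load on $U_{\sigma_t}$ after round $t$. The next territory is smaller by exactly the factor $1-1/a_t$. Each machine stays in it with conditional probability at least $1-1/a_t-\xi\ge(1-2\xi)(1-1/a_t)$. Hence
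$$\mathbb E M_1\ge\frac{\mathbb E\lambda_1}{a_1},\qquad \mathbb EM_{t+1}\ge(1-2\xi)\,\mathbb EM_t+\frac{\mathbb E\lambda_{t+1}}{a_{t+1}}.$$
Unroll the recurrence and use $(1-2\xi)^R\ge1-2R\xi$. □

Our input distributions will not depend on the algorithm. Averaging over its random choices therefore extends the bounds to randomized algorithms.

For large $\Lambda$ we use the parameters
$$q=\lfloor\sqrt{\ln\Lambda}\rfloor,\qquad D=\Big\lfloor\frac{\ln\Lambda-2\sqrt{\ln\Lambda}}{\ln q}\Big\rfloor .$$
They satisfy
$$q^D\le\Lambda e^{-2\sqrt{\ln\Lambda}},\qquad 2^q\le e^{\sqrt{\ln\Lambda}},\qquad D\le\ln\Lambda,\qquad R\le(\ln\Lambda)^{3/2},\tag{4.1}$$
and
$$\sum_{t=1}^R\frac1{a_t}=D\sum_{a=2}^q\frac1a\ge D(\ln q-1)\ge\Big(1-O\Big(\frac1{\ln\ln\Lambda}\Big)\Big)\ln\Lambda.\tag{4.2}$$

## 5 Lower Bound for Continuous Predictions

**Theorem 5.1.** *If $\Lambda=m/d\ge\Lambda_0$, then $\rho_{\rm cont}(m,d)\ge(1-c/\ln\ln\Lambda)\ln\Lambda$.*

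### 5.1 Decisions on a Sphere

Write $S^d$ for the unit sphere in $\mathbb R^{d+1}$. We need the following form of Gromov's Borsuk–Ulam argument [9, 14]. Appendix A gives a proof.

**Lemma 5.2.** *Let $F:(S^d)^B\to\mathbb R^d$ be continuous. There are points $u_v\in S^d$, one for each sign string $v$ of length less than $B$, such that $F$ takes the same value at all the points*
$$u^\omega=(\omega_1u_\emptyset,\ \omega_2u_{\omega_1},\ \dots,\ \omega_Bu_{\omega_1\cdots\omega_{B-1}}),\qquad\omega\in\{\pm1\}^B.$$

Two features of this lemma matter. The dimension of the sphere does not grow with $B$. Also, the first $k$ components of $u^\omega$ depend only on the first $k$ signs, so an initial part of the input will reveal nothing about later signs.

**Lemma 5.3.** *For every $K>d$ there is a continuous map $\kappa:S^d\to[-1,1]^K$ such that $\kappa(-u)=-\kappa(u)$ and, for every $u$, all but at most $d$ coordinates of $\kappa(u)$ equal $\pm1$.*

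*Proof.* Let $\alpha_i=(1,i,\dots,i^d)$ for $i\in[K]$. Any $d+1$ of these vectors are independent. By compactness, there is an $\varepsilon>0$ such that every $u\in S^d$ has $|\langle\alpha_i,u\rangle|<\varepsilon$ for at most $d$ indices. Let $\kappa_i(u)$ be $\langle\alpha_i,u\rangle/\varepsilon$ truncated to $[-1,1]$. □

### 5.2 A Continuous Family of Instances

Choose $q,D$ for $\Lambda=m/d$, and set
$$b=\lceil\log_2(2R^2)\rceil,\qquad B=Rb,\qquad K=dBR.$$
Take $K$ disjoint copies of the retirement game with $g=1$. They use $dR^2bq^D$ machines, which is less than $m$ by (4.1) when $\Lambda_0$ is large.

A string of $B$ signs encodes a play. Read its $t$-th block of $b$ signs as a binary integer, and use the residue modulo $a_t$ to select the retired child. A uniform block selects each child with probability at most $1/a_t+2^{-b}$.

The sequence of neighborhoods is fixed. Round $t$ has one job for each copy $i$ and each state $\sigma$ at position $t$. Its neighborhood is $U_\sigma$ in copy $i$.

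The sizes depend on a point $u=(u_1,\dots,u_B)\in(S^d)^B$. Choose signs $s_{i,k}$ with $\kappa_i(u_k)=s_{i,k}|\kappa_i(u_k)|$, arbitrarily when this value is zero. The signs $s_{i,1},\dots,s_{i,B}$ encode a play in copy $i$. Put
$$\lambda_{i,1}=1,\qquad \lambda_{i,t}=\min_{k\le(t-1)b}|\kappa_i(u_k)|\quad(t>1).$$
In round $t$ of copy $i$, give size $\lambda_{i,t}V_{\sigma_t}$ to the job of the current state $\sigma_t$, and size zero to the others. Call this instance $I(u)$.

**Lemma 5.4.** *The instance $I(u)$ is feasible. Its sizes do not depend on the arbitrary signs, and they are continuous in $u$.*

*Proof.* Spread each positive job evenly over the machines retired immediately after it. Every machine receives load at most one.

The state $\sigma_t$ of copy $i$ depends only on that copy's first $(t-1)b$ signs. If $\lambda_{i,t}(u)>0$, these signs are unambiguous and constant near $u$, so the sizes in this round and copy are continuous at $u$. If $\lambda_{i,t}(u)=0$, those sizes are zero for every choice of signs. Near $u$ they are at most $m\lambda_{i,t}$, which tends to zero. □

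*Proof of Theorem 5.1.* Let $\Phi$ be a continuous predictor of dimension $d$. Apply Lemma 5.2 to $F(u)=\Phi(I(u))$, and release $I(u^\omega)$ for a uniformly random $\omega$. The prediction is the same for every $\omega$.

Since $\kappa$ is odd, we may take
$$s_{i,k}=\omega_k\operatorname{sgn}\kappa_i(u_{\omega_1\cdots\omega_{k-1}}),\qquad\text{where }\operatorname{sgn}0=1.$$
The first $(t-1)b$ entries of $\omega$ determine the first $t$ rounds and the first $t$ states of every copy. Given these entries, the next $b$ signs of any fixed copy are independent and uniform. Lemma 4.1 therefore applies to each copy, with $\xi=2^{-b}\le1/(2R^2)$.

By Lemma 5.3, for every $\omega$ and $t$, at most $dB=K/R$ copies have $\lambda_{i,t}<1$. Averaging the conclusion of Lemma 4.1 over the copies shows that the expected makespan is at least
$$(1-1/R)^2\sum_t1/a_t.$$
The theorem follows from (4.2). □

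## 6 Lower Bound for Additive Predictions

**Theorem 6.1.** *If $\Lambda=m/\ln^2(dm)\ge\Lambda_0$, then $\rho_{\rm add}(m,d)\ge(1-c/\ln\ln\Lambda)\ln\Lambda$. This holds even on instances with at most $m(d+m+2)$ jobs.*

Fix the feature map $\phi:2^{[m]}\to\mathbb R^d$, and put
$$r=\lceil\log_3(441\,d\,m^4)\rceil=O(\ln(dm)).$$

### 6.1 Constructing a Decoy

We start from Špalek's dual polynomial [19], whose construction is recalled in Appendix B.

**Lemma 6.2.** *For $r\ge2$ and $n\ge r^2$, there is a function $\psi:\{0,1\}^n\to\mathbb Q$, depending only on Hamming weight, such that*
$$\psi(0)=1,\qquad\sum_{y\ne0}|\psi(y)|\le20,\qquad\sum_y\psi(y)P(y)=0$$
*for every polynomial $P$ of degree at most $r$.*

Write $\psi=\psi^+-\psi^-$ for its positive and negative parts.

Let $Q_1,\dots,Q_n$ be disjoint sets of four machines. In each, call two machines *core* and the other two *outlets*. A *transversal* contains one machine from each $Q_e$. For $y\in\{0,1\}^n$, let $\mu_y$ be the uniform distribution on transversals that use an outlet in $Q_e$ exactly when $y_e=1$.

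We regard a nonnegative measure on transversals as a batch of jobs, with the mass of a transversal as its size. Thus $\mu_0$ is one unit of work confined to the core.

**Lemma 6.3.** *Let $n\ge r^2$, and choose the core pairs independently and uniformly. For each outcome there are nonnegative measures $C^+,C^-$ such that the two batches*
$$J^\pm=\sum_y\psi^\pm(y)\mu_y+C^\pm$$
*have the same feature sum. The expected total mass of $C^+$ and $C^-$ is at most $21\sqrt d\,3^{-r/2}\le1/m^2$.*

*Proof.* Identify each $Q_e$ with $\mathbb Z_2^2$, so that the transversals form the group $(\mathbb Z_2^2)^n$. Densities, inner products and norms refer to the uniform probability measure on this group.

Let $\gamma_e$ be $1$ on the core of $Q_e$ and $-1$ on its outlets. The six balanced sign functions on $\mathbb Z_2^2$ are its three nontrivial characters and their negatives. So $\gamma_e$ is a uniform nontrivial character times an independent uniform sign.

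The density of $\mu_y$ is $\prod_e(1+(-1)^{y_e}\gamma_e)$. Hence $\sum_y\psi(y)\mu_y$ has density
$$\Delta=\sum_{S\subseteq[n]}\widehat\psi(S)\gamma_S,\qquad\text{where }\ \gamma_S=\prod_{e\in S}\gamma_e,\quad\widehat\psi(S)=\sum_y\psi(y)\prod_{e\in S}(1-2y_e).$$
By Lemma 6.2, $\widehat\psi(S)=0$ for $|S|\le r$, and $|\widehat\psi(S)|\le21$ for all $S$.

Fix a real function $f$ on transversals. When we expand $\mathbb E\langle\Delta,f\rangle^2$, the independent signs cancel all cross terms. Up to sign, $\gamma_S$ is uniform among the $3^{|S|}$ characters with support $S$. Parseval's identity gives
$$\mathbb E\langle\Delta,f\rangle^2=\sum_S\widehat\psi(S)^2\,3^{-|S|}\sum_{\operatorname{supp}\chi=S}\langle\chi,f\rangle^2\le441\cdot3^{-r}\|f\|_2^2.$$

Let $\Pi$ be the orthogonal projection onto the span of the $d$ coordinates of $\phi$, restricted to transversals. This space does not depend on the choice of cores. Summing the last inequality over an orthonormal basis of it yields
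$$\mathbb E\|\Pi\Delta\|_1\le\big(\mathbb E\|\Pi\Delta\|_2^2\big)^{1/2}\le21\sqrt d\,3^{-r/2}.$$
Give $C^+$ the density $(\Pi\Delta)^-$ and give $C^-$ the density $(\Pi\Delta)^+$. Their total mass is $\|\Pi\Delta\|_1$. The difference $J^+-J^-$ has density $\Delta-\Pi\Delta$, which is orthogonal to every coordinate of $\phi$. □

### 6.2 Hiding the Whole Game

Choose $q,D$ for $\Lambda=m/\ln^2(dm)$. Give each leaf of the tree $r^2$ *cells*, each with $2+20D2^q$ machines of its own. By (4.1), the number of machines used is at most
$$22D2^qr^2q^D\le22(\ln\Lambda)\,e^{-\sqrt{\ln\Lambda}}\,\Lambda r^2.$$
Since $\Lambda r^2=O(m)$, this is less than $m$ when $\Lambda_0$ is large.

Give each state ten *lanes*. A leaf lies below at most $D2^q$ states. In each cell, designate two core machines, and two private outlets for every lane of every state above that cell. Make these designations by a uniformly random labeling of the cell, independently for different cells.

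The retirement game is played on the core machines, so $g=2r^2$. A state $\sigma$ covers $n_\sigma=|U_\sigma|/2$ cells, and $n_\sigma\ge V_\sigma\ge r^2$.

Fix a lane of $\sigma$. In each of the $n_\sigma$ cells, its outlets and the core form a set of four machines. Conditioned on these sets, the core pairs are independent and uniform. Apply Lemma 6.3 and multiply both batches by $V_\sigma/10$. Call the scaled $J^+$ the *real batch* of the lane, and the scaled $J^-$ its *decoy*.

Each lane of $\sigma$ has $2n_\sigma$ private outlets. So there are at most $m$ lanes, and $\sum_\sigma V_\sigma\le m$. The corrections $C^\pm$ in all the scaled batches therefore have expected total mass at most $1/m$. Fix a labeling for which this total is at most $1/m$.

Each play now defines an instance. In round $t$, go through the lanes of all states at position $t$ in a fixed order. Release the real batch if the state is $\sigma_t$, and release the decoy otherwise. By Lemma 6.3, every play gives the same feature sum.

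**Lemma 6.4.** *Each of these instances has a fractional assignment of makespan at most $1+1/m$.*

*Proof.* There are three kinds of work.

*Work from $\mu_0$.* This appears only in real batches, and its total size in round $t$ is $V_{\sigma_t}$. Split each such job evenly over its machines below the child retired next. By symmetry, each of the $V_{\sigma_t}$ core machines there receives load one. Different rounds use disjoint machines.

*Work from $\mu_y$ with $y\ne0$.* In one lane of $\sigma$, this has total size at most $20V_\sigma/10=2V_\sigma$. Split each job evenly over its outlets. Since $\psi$ depends only on Hamming weight, the lane's $2n_\sigma$ outlets receive equal loads. Each receives at most $V_\sigma/n_\sigma\le1$, and no other lane uses it.

*Corrections.* Their total size is at most $1/m$, so we assign them arbitrarily. □

*Proof of Theorem 6.1.* Divide all sizes by $1+1/m$, and choose a uniformly random play. All the resulting instances are feasible and share one prediction. The first $t$ rounds depend only on $\sigma_1,\dots,\sigma_t$. Lemma 4.1 applies to the work from $\mu_0$, with $\xi=0$ and $\lambda_t=1/(1+1/m)$. Together with (4.2), this gives the claimed ratio.

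It remains to bound the number of jobs. Treat jobs of different kinds as distinct, even if their neighborhoods agree. The argument uses only these linear functions of the sizes in a batch:

- its $d$ feature sums;
- the total size of its core work and of its correction;
- for each machine, the load it receives from the first two rules of Lemma 6.4, computed for a core machine in the case that its child is retired.

By Carathéodory's theorem for cones, each batch can be replaced, once and for all, by at most $d+m+2$ of its jobs with new nonnegative sizes that preserve these values. There are at most $m$ lanes. □

**Remark 6.5.** In either lower bound, we may replace every job by the same large number of equal pieces without changing the proof. The integral optimum then approaches the fractional optimum, so both bounds on the ratio hold for integral algorithms. If $\phi$ is rational-valued, all sizes in this section can be taken rational. After scaling, the instances then consist of unit jobs. Thus the lower bound on the ratio also covers statistics that count jobs, such as degrees.

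## 7 Conclusion

For fractional restricted assignment, machine weights have optimal dimension, up to a constant factor, among continuous predictions that give a constant ratio. Their nonlinear dependence on the jobs is also essential, since additive predictions need dimension $\exp(\Omega(\sqrt m))$ for the same guarantee.

Several questions remain. The additive dimension needed for a constant ratio lies between $\exp(\Omega(\sqrt m))$ and $\exp(O(\sqrt m\ln^2m))$. It would also be useful to understand several rounds of additive statistics, where later features depend on earlier totals. Finally, our bounds are worst-case statements about a fixed predictor. They do not cover a predictor sampled after the instance is chosen, or one that need only succeed on most instances from a distribution.

## References

[1] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

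[2] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18(2), 1995.

[3] J. Boyar, L. M. Favrholdt, C. Kudahl, K. S. Larsen, and J. W. Mikkelsen. Online algorithms with advice: A survey. *SIGACT News*, 47(3), 2016.

[4] B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.

[5] C. Coester, A. Tudose, and A. Turoczy. Learning-augmented online minimization with dual predictions. arXiv:2606.05380, 2026.

[6] I. R. Cohen and D. Panigrahi. A general framework for learning-augmented online allocation. In *ICALP*, 2023.

[7] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

[8] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.

[9] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 13, 2003.

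[10] S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii. Online scheduling via learned weights. In *SODA*, 2020.

[11] T. Lavastida, B. Moseley, R. Ravi, and C. Xu. Learnable and instance-robust predictions for online matching, flows and load balancing. In *ESA*, 2021.

[12] S. Li and J. Xian. Online unrelated machine load balancing with predictions revisited. In *ICML*, 2021.

[13] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

[14] Y. Memarian. On Gromov's waist of the sphere theorem. arXiv:0911.3972, 2009.

[15] J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. In *ICALP*, 2016.

[16] K. Mount and S. Reiter. The informational size of message spaces. *J. Economic Theory*, 8, 1974.

[17] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67, 2003.

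[18] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40(6), 2011.

[19] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[20] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. In *ICML*, 2019.

## A Proof of the Topological Lemma

We follow Gromov's argument and use one standard fact. Consider a real vector bundle over a closed manifold, with rank equal to the dimension of the manifold. If some smooth section has an odd number of zeros, all transverse, then the top Stiefel–Whitney class is nonzero, and every continuous section has a zero.

*Proof of Lemma 5.2.* Let $X$ be the space of labelings of the edges of the complete binary tree of depth $B$ by points of $S^d$, with antipodal labels on sibling edges. The two edges below node $v$ are labeled $\pm u_v$, so $X\cong(S^d)^{2^B-1}$.

The automorphism group $\Gamma$ of the tree has order $2^{2^B-1}$ and acts freely on $X$. Indeed, every nonidentity automorphism swaps the children of some node that it fixes, and those two edges have different labels.

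Let $Y$ be the space of functions from the leaves to $\mathbb R^d$, modulo constant functions. Then $\dim Y=d(2^B-1)=\dim X$. Evaluating $F$ on each root-to-leaf path gives a $\Gamma$-equivariant map $X\to Y$, and hence a section of the bundle $(X\times Y)/\Gamma\to X/\Gamma$. A zero of this section is the labeling we need.

Let $\pi:\mathbb R^{d+1}\to\mathbb R^d$ delete the last coordinate, and consider the section obtained from $F_0(u)=\sum_k\pi(u_k)$. Its value is the function
$$\omega\mapsto\sum_k\omega_k\,\pi(u_{\omega_1\cdots\omega_{k-1}}).$$
This is a Haar expansion with coefficients $\pi(u_v)$, so it is a linear isomorphism onto $Y$ applied to $(\pi(u_v))_v$. It vanishes exactly when every $u_v$ is a pole. These $2^{2^B-1}$ labelings form a single $\Gamma$-orbit. The zero is transverse because $\pi$ is a local diffeomorphism of the sphere at the poles. This section has exactly one zero, so every continuous section has a zero. □

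## B The Dual Polynomial

*Proof of Lemma 6.2.* Following [19], take the $r+2$ nodes $Z=\{2\}\cup\{s^2:0\le s\le r\}$. The divided-difference coefficients
$$c_t=\prod_{t'\in Z\setminus\{t\}}(t-t')^{-1}$$
satisfy $\sum_{t\in Z}c_tP(t)=0$ for every univariate $P$ of degree at most $r$. For $1\le s\le r$,
$$\Big|\frac{c_{s^2}}{c_0}\Big|=\frac{4\,(r!)^2}{(r-s)!\,(r+s)!\,|s^2-2|}\le\frac4{|s^2-2|}.$$
These bounds sum to at most $4+2+\sum_{s\ge3}4/(s(s-1))=8$. Also,
$$\Big|\frac{c_2}{c_0}\Big|=\prod_{s=2}^r\Big(1-\frac2{s^2}\Big)^{-1}\le2\prod_{s\ge3}\Big(1-\frac4{s^2}\Big)^{-1}=12.$$
Set $\psi(y)=c_{|y|}\big/\big(c_0\binom n{|y|}\big)$ when $|y|\in Z$, and $\psi(y)=0$ otherwise. Then $\psi(0)=1$ and $\sum_{y\ne0}|\psi(y)|\le20$.

Finally, the average of a polynomial of degree at most $r$ over the points of Hamming weight $t$ is a polynomial in $t$ of degree at most $r$. This gives the required orthogonality. □
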